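\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}
\def\cG{\mathcal G}\def\cT{\mathcal T}\def\cM{\mathcal M}\def\cF{\mathcal F}
\def\cL{\mathcal L}\def\cR{\mathcal R}\def\cA{\mathcal A}\def\cS{\mathcal S}
\def\Z{\mathbb Z}\def\R{\mathbb R}\def\1{\mathbf 1}\def\eps{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\P}{\operatorname{\mathbb P}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Texture Segmentation Without Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

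\begin{abstract}
Existing guarantees for texture segmentation require some statistic to differ between the regions. We show that this is unnecessary when the regions are filled independently, and we find the exact condition that replaces it. Two independent, stationary, exponentially mixing textures can be segmented consistently unless they have the same law and that law consists of independent parallel lines. In every other case, one polynomial-time algorithm, which does not know the laws, mislabels a fraction $O(1/n)$ of an $n\times n$ image. The boundary need not be smooth. For Gaussian Markov textures with contrast $\Delta$, whose largest correlations have size $\kappa$ and occur in two directions, the minimax error is of order $\min\{1,\,1/(n\Delta),\,e^{\Theta(1/\kappa^2)}/n\}$. For non-stationary Gaussian textures, the algorithm keeps the rate $1/n$ with no jump in covariance across the boundary.
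\end{abstract}

\section{Introduction}

To segment a textured image is to recover the regions occupied by its textures. Since \citet{julesz}, the guiding principle has been that two regions are told apart by a difference in their local statistics. We call such a difference a \emph{contrast}.

The available theory rests on this principle. \citet{zheng} models an $n\times n$ image by two Gaussian Markov random fields whose autocovariances differ by $\Delta$. Under a condition on the boundary, that paper bounds the error rate of k-means on patch covariances by $(\log n)^\beta/(\Delta^2n)$, for $\beta>1$. For non-stationary fields it requires a jump of order $\log n/\sqrt n$, and labels the pixels outside a band of width of order $\sqrt n$. A contrast is likewise assumed in boundary estimation with independent noise \citep{kt,kim} or dependent noise \citep{bkm}, in other work on Gaussian textures \citep{ablv,st,cui}, and in change-point estimation for general stationary processes \citep{rr}.

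There is a second source of information. If the regions are filled independently, then the dependence between neighboring pixels is cut along the boundary, which leaves a \emph{seam}. This cue has been used empirically in boundary detection \citep{isola} and in the study of camouflage \citep{das}; see also \citet{ryabko} on clustering whole time series by independence. It is not obvious that the seam suffices. It changes a sum over an $\ell\times\ell$ window by an amount of order $\ell$, which is the order of the noise, so larger patches do not help. Nor can a weak seam survive a union bound over rough curves, since there are exponentially many of them.

We determine which pairs of textures can be segmented, and how accurately. Call a texture \emph{striped} if its restrictions to the lattice lines of some direction are mutually independent.
\begin{itemize}
\item For general mixing textures there is a dichotomy (Theorem~\ref{thm:main}). If both have the same striped law, no method is consistent. Otherwise one universal algorithm has error rate $O(1/n)$, even if the textures agree in their statistics of all orders.
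\item For Gaussian Markov textures, the boundary can be located to within $\min\{n,1/\Delta,e^{\Theta(1/\kappa^2)}\}$ pixels on average, and no better (Theorem~\ref{thm:gauss}). Here $\kappa$ is the size of the correlations, taken to be comparable in two directions. Without contrast, the threshold for consistency is $\kappa\asymp(\log n)^{-1/2}$.
\item For non-stationary Gaussian textures no jump is needed, and the errors lie in a band of polylogarithmic width (Theorem~\ref{thm:nonstat}).
\end{itemize}

Mathematically, the closest work concerns testing for a path of elevated mean $\mu$ in independent Gaussian noise. \citet{achz}, for a known starting point, and \citet{cz}, for an unknown one, show that this is possible when $\mu\gg(\log n)^{-1/2}$ and impossible when $\mu\ll1/(\log n\sqrt{\log\log n})$. The insight that an arbitrarily faint curve can be found by combining many scales is theirs. We need to estimate the curve, in dependent noise of unknown law, and we use a different statistic: a partition function of critical fractal percolation, a set whose hitting properties are classical \citep{peres}. Our lower bound descends from the unpredictable paths of \citet{bpp} and \citet{hm}. To match the upper bound we let the curve rotate freely, using the fact, familiar from \citet{jones}, that bending by an angle $\eps$ costs only $\eps^2$ in length. Running through a countable list of features follows \citet{rr}, and region growing was analyzed for Gaussian fields by \citet{st}.

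Section~\ref{sec:stat} treats general stationary textures, Section~\ref{sec:gauss} gives the Gaussian minimax rate, and Section~\ref{sec:nonstat} covers non-stationary textures. Section~\ref{sec:disc} describes the limits of these results.

\section{Stationary Textures}\label{sec:stat}

This section sets up the model and the algorithm, and then proves the dichotomy.

\subsection{Model}

Let $D=[1,n]^2$ and $\cT=D\cap\Z^2$. A curve $\Gamma\subset D$ is such that $D\setminus\Gamma$ has two components $\cG_0,\cG_1$, and $\Gamma$ lies in the closure of each. Put $g(t)=1$ for $t\in\cG_1$ and $g(t)=0$ otherwise. We observe
\[
X_t=Y^{g(t)}_t,\qquad t\in\cT,
\]
where $Y^0,Y^1$ are \emph{independent}, real-valued, strictly stationary fields on $\Z^2$. The error rate of an estimator $\hat g$ is
\[
\cL(\hat g,g)=n^{-2}\min\big\{|\{t:\hat g(t)\ne g(t)\}|,\ |\{t:\hat g(t)=g(t)\}|\big\}.
\]
A field is \emph{striped} if, for some nonzero $v\in\Z^2$, its restrictions to the lines parallel to $v$ are mutually independent. A Gaussian field is striped exactly when its autocovariance is supported on a line, as for the four synthetic textures of \citet{zheng}.

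We write $d(x)=\dist(x,\Gamma)$, and $B(x,s)$ for the disc with center $x$ and radius $s$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $\Gamma$.

\subsection{Methods}

A \emph{feature} is an integer linear combination of functions $\prod_{a\in U}\1\{x_a\le q_a\}$, with $U\subset\Z^2$ finite (possibly empty) and $q_a$ rational. Fix an enumeration of the features, and write $f_u=f((X_{u+a})_a)$.

Fix a resolution $r=2^J$. A feature is \emph{admissible} if it is among the first $J$ and involves only coordinates with $\|a\|_\infty\le r/8$. A \emph{block} is an $r\times r$ square of pixels. Its \emph{footprint} is its convex hull enlarged by $r/8$ on each side. The \emph{cell} with corner $z\in\Z^2$ consists of the $r^2$ separated blocks
\[
B_{z,x}=z+2rx+\{0,\dots,r-1\}^2,\qquad x\in\{0,\dots,r-1\}^2 .
\]
Set $S_{z,x}=r^{-1}\sum_{u\in B_{z,x}}f_u$. We compare a test cell $z$ with a reference cell $z'$, where $\|z-z'\|_\infty\ge3r^2$, through
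\[
W_x=1+\psi\big(\lambda(S_{z',x}-S_{z,x})\big),\qquad \psi(y)=\max\{-\tfrac12,\min\{y,\tfrac12\}\}.
\]
The indices $x$ are the leaves of a quadtree of height $J$. Define
\begin{equation}\label{eq:Z}
Z_x=W_x\ \text{ at a leaf},\qquad Z_v=\prod_{u\text{ child of }v}\frac{1+Z_u}{2},
\end{equation}
and let $Z$ be the value at the root. A pixel $t$ is \emph{marked at resolution $r$} if $\log Z\ge r^{1/8}/2$ for some admissible $f$, some $\lambda\in\{1,\frac12,\dots,2^{-J}\}$, and some such pair of cells with all footprints in $D\cap B(t,r^3)$.

For $\ell$ a power of two, the \emph{$\ell$-tiles} are the closed squares of the grid $(1,1)+\ell\Z^2$, intersected with $D$. Given $\alpha\in(0,1]$, let $r(\ell)$ be the largest power of two not exceeding $\ell^{\alpha/10}$. For stationary textures we take $\alpha=1$. The following procedure runs in time polynomial in $n$.

\begin{algorithm}[H]
\caption{Texture Segmentation by Region Growing}\label{alg}
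\begin{algorithmic}[1]
\REQUIRE Image $X$, regularity constant $K$, integer $P$, exponent $\alpha$.
\STATE Let $\ell_0$ be the largest power of two not exceeding $n/(10K)$.
\STATE For $\ell=\ell_0,\ell_0/2,\dots,1$, flag each $\ell$-tile containing a pixel marked at resolution $r(\ell)$.
\STATE Let the seed $O$ be an unflagged $\ell_0$-tile that is a full square ($O=\emptyset$ if there is none).
\STATE For $\ell=\ell_0,\ell_0/2,\dots,1$, repeat $P$ times: add to $O$ all unflagged $\ell$-tiles that meet $O$.
\RETURN $\hat g=0$ on $O$ and $\hat g=1$ elsewhere.
\end{algorithmic}
\end{algorithm}

\subsection{Theory}

\begin{asp}\label{asp:mix}
For $k=0,1$ and finite sets $U,V$ at distance $s>0$, the law of $(Y^k_U,Y^k_V)$ is within $A|U||V|e^{-s/A}$ in total variation of the product of its two marginals.
\end{asp}

\begin{asp}\label{asp:reg}
The curve $\Gamma$ is \emph{$K$-regular}, meaning that it has diameter at least $n/K$ and:
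\begin{itemize}
\item[(i)] for $1\le s\le R$, each set $\Gamma\cap B(x,R)$ can be covered by $KR/s$ discs of radius $s$;
\item[(ii)] there are points $z_k\in\cG_k$ with $d(z_k)\ge n/K$ such that each $x\in\cG_k$ is joined to $z_k$ by a unit-speed path $\pi$ in $D$, starting at $x$, with $d(\pi(u))\ge u/K$.
\end{itemize}
\end{asp}

Condition (i) says that $\Gamma$ is one-dimensional. Condition (ii), the John condition, excludes narrow necks. Straight lines, Lipschitz graphs and chord-arc curves are allowed. Throughout, $K$ exceeds an absolute constant $K_0$, and $n$ is large in terms of $K$. Suprema over $\Gamma$ are over $K$-regular curves.

We will often use the following consequence of (ii).
\begin{equation}\label{eq:cork}
\text{If $x\in\Gamma$ and $s\le n/K$, each $\cG_k\cap B(x,s)$ contains a disc of radius $s/(5K)$.}
\end{equation}
Indeed, follow the path in (ii) for time $s/2$ from a point of $\cG_k$ close to $x$. The endpoint $y$ has $d(y)\ge s/(2K)$, and $D$ contains a quarter of $B(y,s/(2K))$.

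The first lemma finds a feature whose mean can only be lowered by a seam, whatever the shape of that seam.

\begin{lem}\label{lem:feature}
Suppose $Y^0,Y^1$ have the same law, which is not striped. Then there are a feature $f$, a number $\kappa\in(0,1]$ and linearly independent $h_1,h_2\in\Z^2$ such that, for every $g:\Z^2\to\{0,1\}$,
\[
\delta_f(g):=\E f(Y^0)-\E f\big((Y^{g(a)}_a)_a\big)\ \ge\ \kappa\sum_{i=1}^2\1\{g(0)\ne g(h_i)\}.
\]
\end{lem}

\begin{proof}
Let $\Lambda$ be the set of $h\in\Z^2$ for which some feature $f$ and some $c>0$ satisfy $\delta_f(g)\ge c\1\{g(0)\ne g(h)\}$ for all $g$. Features can be translated and added, so $\Lambda$ is a subgroup. It suffices to show that it has rank two.

Suppose not. Then the cosets of $\Lambda$ lie in parallel lattice lines, so the restrictions of $Y^0$ to these cosets are not mutually independent. Choose nonempty finite sets $U_1,\dots,U_p$ in distinct cosets such that the vectors $Y^0_{U_i}$ are not mutually independent, with $p\ge2$ minimal. For suitable rationals $q_a$, the events $E_i=\{Y^0_a\le q_a\text{ for all }a\in U_i\}$ satisfy
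\[
\beta:=\P\Big(\bigcap_iE_i\Big)-\prod_i\P(E_i)\ne0 .
\]
Let $U=\bigcup_iU_i$ and $f=\sgn(\beta)\prod_{a\in U}\1\{x_a\le q_a\}$. If $g$ is constant on each $U_i$, the minimality of $p$ gives $\delta_f(g)=|\beta|\1\{g\text{ is not constant on }U\}$. For any $g$ we have $\delta_f(g)\ge-1$.

If $a,a'$ lie in the same $U_i$, then $a-a'\in\Lambda$, so some feature has deficit at least $2\cdot\1\{g(a)\ne g(a')\}$. Adding these features to $f$ gives one with deficit at least $|\beta|\1\{g\text{ is not constant on }U\}$ for all $g$. Hence $U_2-U_1\subset\Lambda$, a contradiction.
\end{proof}

Next, the recursion \eqref{eq:Z} amplifies a bias of order $1/J$ on any one-dimensional set of leaves.

\begin{lem}\label{lem:tree}
For every integer $L\ge1$ there is $H$ with the following property. Let $J\ge2$, and let the $W_x\in[\frac12,\frac32]$ be independent with $\Var W_x\le1/J$. Suppose that, for every $0\le j\le J$:
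\begin{itemize}
\item[(i)] the sum of $(1-\E W_x)_+$ over the leaves below any node of height $j$ is at most $L2^j/J$;
\item[(ii)] a set $\cS$ of at least $2^J/L$ leaves has at most $L2^{J-j}$ ancestors of height $j$.
\end{itemize}
If $\E W_x\ge1+H/J$ on $\cS$, then $\P(\log Z<r^{1/8}/2)\le2\exp(-r^{1/8}/2)$.
\end{lem}

\begin{proof}
Let $\tilde W_x=W_x/\max\{1,\E W_x\}\ge1/3$, and let $\tilde Z_u$ be the corresponding values of \eqref{eq:Z}. Keep each non-root node independently with probability $1/2$, and let $F$ be the set of leaves joined to the root through kept nodes. Expanding \eqref{eq:Z} gives $Z=\E_F\prod_{x\in F}W_x$, and similarly in each subtree. By (i), it follows that $1-L/J\le\E\tilde Z_u\le1$.

At height $j$ we have $\E\tilde Z_u^2\le1+v_j$, where $v_0=1/J$ and $v_{j+1}=(1+v_j/4)^4-1$. While $v_j\le1$, we have $v_{j+1}\le v_j+v_j^2/2$, hence $1/v_{j+1}\ge1/v_j-1/2$. So $v_j\le2/J$ for all $j\le J$. Since $2/(1+z)\le1-(z-1)/2+(z-1)^2/2$ for $z\ge0$,
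\begin{equation}\label{eq:side}
\E\frac{2}{1+\tilde Z_u}\le1+\frac{3L}{J}.
\end{equation}

Put $\eta=H/J$, so that $W_x\ge\tilde W_x(1+\eta\1_\cS(x))$. Then
\[
Z\ge\sum_{\emptyset\ne U\subset\cS}\eta^{|U|}\P(U\subset F)\,R_U,\qquad R_U=\prod_{x\in U}\tilde W_x\prod_u\frac{1+\tilde Z_u}{2}.
\]
Here $u$ ranges over the children of ancestors of $U$ that are neither in $U$ nor ancestors of $U$. There are at most $3J|U|$ of them, and the factors of $R_U$ are independent. So \eqref{eq:side} gives $\E R_U^{-1}\le C_0^{|U|}$ with $C_0=3e^{9L}$. The functional $V\mapsto1/\E V^{-1}$ is superadditive on positive variables, by the reverse Minkowski inequality. Therefore
\[
\frac1{\E Z^{-1}}\ge\sum_{\emptyset\ne U\subset\cS}(\eta/C_0)^{|U|}\P(U\subset F)=z-1,
\]
where $z$ is the root value of \eqref{eq:Z} for the deterministic leaves $z_x=1+(\eta/C_0)\1_\cS(x)$.

Let $a_j=(L2^{J-j})^{-1}\sum\log z_v$, the sum being over nodes of height $j$. The function $\phi(y)=\log\frac{1+e^y}2$ is convex with $\phi(0)=0$. By (ii) and Jensen's inequality,
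\[
a_{j+1}\ge2\phi(a_j)=a_j+2\log\cosh(a_j/2).
\]
The right side is at least $a_j+a_j^2/5$ when $a_j\le1$, and at least $1.2a_j$ when $a_j\ge1$. Since $\eta\le1/2$, we have $a_0\ge H/(2C_0L^2J)\ge24/J$ for large $H$. While $a_j\le1$, the quantity $1/a_j$ drops by at least $1/6$ per step. Thus $a_j\ge1$ for some $j\le J/2$, and $\log z\ge a_J\ge1.2^{J/2}\ge r^{1/8}$. So $\E Z^{-1}\le2\exp(-r^{1/8})$, and Markov's inequality concludes.
\end{proof}

For use in Section~\ref{sec:nonstat}, the next lemma replaces stationarity by a weaker condition.
\begin{itemize}
\item[(S)] If $|U|\le4r^2$ and both $U$ and $U+v$ lie in $\cT\cap B(t,r^3)$, then the laws of $Y^k_U$ and $Y^k_{U+v}$ are within $r^{-2}$ in total variation, for $k=0,1$.
\end{itemize}
Let $\mu_k$ be the mean of $f$ evaluated on $Y^k$ at one position in $B(t,r^3)$. Under (S), the choice of position changes $\mu_k$ by at most $Cr^{-2}$. Write $e_r=C\exp(-r^{1/8}/4)$.

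\begin{lem}\label{lem:mark}
Assume (S) and Assumptions~\ref{asp:mix} and \ref{asp:reg}, and let $r\le n^{1/10}$.
\begin{itemize}
\item[(a)] If $d(t)>r^3$, then $t$ is marked with probability at most $e_r$.
\end{itemize}
If $d(t)\le1$, then $t$ is marked with probability at least $1-e_r$ whenever a feature $f$ satisfies one of the following.
\begin{itemize}
\item[(b)] $J\ge C_1$ and $r|\mu_0-\mu_1|\ge C_1/\sqrt J$, where $C_1=C_1(A,K,f)$.
\item[(c)] $r|\mu_0-\mu_1|\le M/\sqrt J$ and, throughout the blocks with footprint in $D\cap B(t,r^3)$,
\[
\E f_u\le\mu_0+\frac{M}{r\sqrt J}-\kappa\sum_{i=1}^2\1\{g(u)\ne g(u+h_i)\}.
\]
Here $h_1,h_2$ are linearly independent, $0<\kappa\le1$, and $J\kappa^2\ge C_2(A,K,f,M,h_1,h_2)$.
\end{itemize}
\end{lem}

\begin{proof}
The $2r^2$ footprints of a pair of cells are at mutual distance at least $r/2$. Applying Assumption~\ref{asp:mix} one footprint at a time, we may treat the block sums as independent, at a cost of $Cr^8e^{-r/(2A)}$ in total variation.

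(a) All blocks lie in one region. As $\psi$ is odd, (S) gives $\E W_x\le1+r^{-2}$, so $\E Z\le e$. Apply Markov's inequality and a union bound over the at most $Cr^{14}$ tests.

In (b) and (c), $J$ is large, so $f$ is admissible. Assumption~\ref{asp:mix} makes the covariances of the $f_u$ summable uniformly in $g$, so $\Var S_{z,x}\le\sigma^2$ for some $\sigma=\sigma(A,f)\ge1$. Take $\lambda$ with $1/4<\lambda\sigma\sqrt J\le1/2$. Then $\xi_x=\lambda(S_{z',x}-S_{z,x})$ and $W_x$ have variance at most $1/J$. With $\theta_x=\E\xi_x$,
\begin{equation}\label{eq:clip}
\E W_x\ge1+\min\{\theta_x,1/4\}-1/J.
\end{equation}
Indeed, by monotonicity we may assume $\theta_x\le1/4$, and then $\psi(\xi_x)\ge\xi_x-(\xi_x-\theta_x-\frac14)_+\ge\xi_x-(\xi_x-\theta_x)^2$.

Apply \eqref{eq:cork} with $s=r^{5/2}$ at a point of $\Gamma$ nearest to $t$. Place a cell at the center of each of the two discs, and call these the pure cells.

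(b) Compare the pure cells, in the order for which $\theta_x\ge\lambda(r|\mu_0-\mu_1|-C/r)$. For large $C_1$, \eqref{eq:clip} shows that Lemma~\ref{lem:tree} applies with $L=1$ and with $\cS$ a row of leaves.

(c) The segment between the centers of the two discs meets $\Gamma$ at a point $y$, at distance at least $cr^{5/2}$ from $\partial D$. Call the concentric square of side $r/2$ in a block its core. Take a cell centered near $y$ and its sixteen shifts by $\frac r2\{0,1,2,3\}^2$. Their cores cover $B(y,r^2/2)$, and $\Gamma$ leaves this disc. So one of these cells has at least $cr$ cores that meet $\Gamma$. Use it as the test cell, and let $\cS$ index those cores. Assumption~\ref{asp:reg}(i) gives hypothesis (ii) of Lemma~\ref{lem:tree}.

Let $S^0,S^1$ be independent sums of $f$ over a fixed block, normalized as before and computed from $Y^0$ and $Y^1$. Use the pure cell in $\cG_0$ as reference if $\E\psi(\lambda(S^0-S^1))\ge0$, and the one in $\cG_1$ otherwise. By oddness and (S), every test block whose footprint misses $\Gamma$ then has $\E W_x\ge1-2r^{-2}$. For every test block, the hypothesis gives
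\begin{equation}\label{eq:theta}
\theta_x\ge\lambda\kappa N_x/r-C/J,\qquad N_x=|\{(u,i):u\in B_{z,x},\ g(u)\ne g(u+h_i)\}|.
\end{equation}
Below a node of height $j$, at most $C2^j$ footprints meet $\Gamma$. By \eqref{eq:clip}, the sum in hypothesis (i) is therefore at most $C2^j/J+2\cdot4^jr^{-2}\le L2^j/J$, with $L$ independent of $\kappa$.

It remains to show that $N_x\ge cr$ on $\cS$. Then \eqref{eq:clip} and \eqref{eq:theta} give $\E W_x\ge1+H/J$ once $J\kappa^2$ is large. Apply \eqref{eq:cork} at a point of $\Gamma$ in the core, with $s=c'r$. There is a vector $v=a_1h_1+a_2h_2$, with integers $|a_1|+|a_2|\le Cs$, that carries at least $cs^2$ pixels $u$ of the first disc into the second. Walk from $u$ to $u+v$ by $|a_1|$ steps $\pm h_1$ and then $|a_2|$ steps $\pm h_2$. For small $c'$ the walk stays in the block, and one of its steps changes $g$. A given step is used by at most $Cs$ starting points. Hence $N_x\ge cs$.
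\end{proof}

Call an $\ell$-tile \emph{wrong} if it meets $\Gamma$ and is unflagged, or if it is at distance more than $\ell$ from $\Gamma$ and is flagged. Let $p(\ell)$ be the largest probability that an $\ell$-tile is wrong.

\begin{lem}\label{lem:grow}
There is $P=P(K)$ such that, for any flagging rule in Algorithm~\ref{alg}, the following holds up to a swap of the labels. If a pixel $t$ with $d(t)>C$ is mislabeled, then for some $\ell\ge d(t)/C$ there is a wrong $\ell$-tile within distance $C\ell$ of $t$. Consequently,
\[
\E\cL(\hat g,g)\le\frac Cn\Big(1+\sum_{\ell=1,2,4,\dots,\ell_0}\ell\,p(\ell)\Big).
\]
\end{lem}

\begin{proof}
If some $\ell_0$-tile is wrong, the first claim is trivial. Otherwise a full tile near $z_0$ is unflagged, so a seed exists, and the seed misses $\Gamma$. Say it lies in $\cG_0$. Its center $y$ has $d(y)\ge\ell_0/2$.

Let $t\in\cG_1\cap O$. Then $t$ is joined to the seed by a chain of unflagged tiles, with nonincreasing sides and at most $P$ tiles of each side. One of them, of side $\ell$, meets $\Gamma$ and is therefore wrong. All its points are within $3P\ell$ of $t$, as required.

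Let $t\in\cG_0$. A path from $x$ as in Assumption~\ref{asp:reg}(ii) has length at most $Cn$ and satisfies
\[
d(\pi(u))\ge\max\{u/K,\,d(x)-u\}\ge(u+d(x))/(2K+1).
\]
Follow such a path from $t$ to $z_0$, and then the reversed path from $z_0$ to $y$. This gives a unit-speed path $\pi$ from $t$ to $y$ with $d(\pi(u))\ge(u+d(t))/K_1$, where $K_1=K_1(K)$. Let $\ell(u)$ be the largest power of two not exceeding $(u+d(t))/(4K_1)$. If $K_1$ is large and $d(t)\ge4K_1$, then $1\le\ell(u)\le\ell_0$.

An $\ell(u)$-tile containing $\pi(u)$ is at distance more than $\ell(u)$ from $\Gamma$, lies within $8K_1\ell(u)$ of $t$, and has $\ell(u)\ge d(t)/(8K_1)$. If none of these tiles is wrong, all are unflagged. The part of $\pi$ on which $\ell(u)=\ell$ has length at most $4K_1\ell$, so it meets at most $P:=\lceil 9(4K_1+1)\rceil$ tiles of side $\ell$. Following $\pi$ backward from the seed shows that $t\in O$.

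For the last claim, note that at most $Cn\ell$ pixels have $d(t)\le C\ell$, and each has at most $C$ tiles of side $\ell$ within distance $C\ell$.
\end{proof}

From now on Algorithm~\ref{alg} is run with this value of $P$.

\begin{theorem}\label{thm:main}
Let $Y^0,Y^1$ be independent stationary fields satisfying Assumption~\ref{asp:mix}.
\begin{itemize}
\item[(a)] If they have the same striped law, then every estimator has $\sup_\Gamma\E\cL(\hat g,g)\ge1/20$.
\item[(b)] In every other case, Algorithm~\ref{alg} satisfies $\sup_\Gamma\E\cL(\hat g,g)\le C/n$. Moreover, with probability at least $1-C/n$ and up to a swap of the labels, it is correct at all pixels with $d(t)\ge(\log n)^C$. Here $C$ depends on $K$ and the two laws.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\Gamma$ be one of the two lines parallel to the stripes at distance $n/10$ from the center of $D$. Both are $K_0$-regular, and in both cases $X$ has the law of $Y^0_\cT$. The two labelings are at $\cL$-distance at least $1/10$, and the triangle inequality concludes.

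(b) If the laws differ, some feature has $\mu_0\ne\mu_1$, and Lemma~\ref{lem:mark}(b) applies for all large $r$. If they agree, Lemma~\ref{lem:feature} and stationarity show that Lemma~\ref{lem:mark}(c) applies for all large $r$. A tile that meets $\Gamma$ contains a pixel with $d(t)\le1$, and $r(\ell)^3\le\ell$. Together with Lemma~\ref{lem:mark}(a), this gives a constant $\ell_*$ such that
\begin{equation}\label{eq:p}
p(\ell)\le C\ell^2\exp(-c\ell^{\alpha/80})\qquad\text{for }\ell\ge\ell_*.
\end{equation}
Both claims follow from Lemma~\ref{lem:grow}, the second by a union bound over the tiles with $\ell\ge(\log n)^{100/\alpha}$.
\end{proof}

\section{Gaussian Markov Textures}\label{sec:gauss}

We now quantify the respective contributions of the contrast and the seam.

\subsection{Model}

Fix $m\ge1$ and $A>1$, and let $\cM=\{-m,\dots,m\}^2$. Let $Y^k$ be centered Gaussian with autocovariance $\Sigma^k(h)=(2\pi)^{-2}\int_{[-\pi,\pi]^2} e^{ih\cdot\omega}p_k(\omega)^{-1}d\omega$. Here $p_k$ is an even trigonometric polynomial with frequencies in $\cM$ and values in $[1/A,A]$, which may depend on $n$. Define
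\[
\Delta=\max_{h\in\cM}|\Sigma^0(h)-\Sigma^1(h)|,\qquad
\bar\kappa=\max_k\max_{h\in\cM\setminus\{0\}}|\Sigma^k(h)|,\qquad
\kappa=\max_k\max_{h_1,h_2}\min_i|\Sigma^k(h_i)|,
\]
where $h_1,h_2\in\cM$ are linearly independent. Then $\kappa\le\bar\kappa$, with equality when both textures are invariant under a quarter turn. The minimax error is $\cR_n=\inf_{\hat g}\sup_\Gamma\E\cL(\hat g,g)$, where $\hat g$ may depend on the two laws. By Lemmas~\ref{lem:kl} and \ref{lem:decay}, Assumption~\ref{asp:mix} holds with a constant depending only on $m$ and $A$.

\subsection{Theory}

The lower bound requires a random curve that has little overlap with any given one-dimensional set. We identify $\R^2$ with $\mathbb C$. A Jordan curve is \emph{$C$-chord-arc} if any two of its points $x,y$ bound a subarc of length at most $C|x-y|$.

\begin{lem}\label{lem:curve}
There are absolute constants $c,C$ with the following property. Let $b\ge C$ be an integer, let $q\ge16$ be a multiple of $8$, and let $0<w\le b^{b^2/2}$. Let $\gamma_0:\R/qw\Z\to\mathbb C$ be twice continuously differentiable, with
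\[
|s-s'|/2\le|\gamma_0(s)-\gamma_0(s')|\le2|s-s'|,\qquad|\gamma_0''|\le1/w.
\]
Then there is a random $C$-chord-arc curve $\gamma$ with $|\gamma-\gamma_0|\le Cw/b^2$ such that
\[
\E\exp\Big(\frac{c}{b^2\log b}\int_\gamma\rho(x)\,|dx|\Big)\le\exp\Big(\frac q{\log b}\Big)
\]
for every measurable $\rho:\mathbb C\to[0,1]$ whose measure $\nu=\rho\,dx$ satisfies $\nu(B(x,s))\le s$ for all $x,s$.
\end{lem}

\begin{proof}
\emph{Step 1: construction.} Put $\eps=1/b$, $N=b^2$ and $w_j=w\eps^j$. Let $\varphi$ be the centered cubic B-spline. It is nonnegative, twice continuously differentiable and supported in $[-2,2]$, and it satisfies
\begin{equation}\label{eq:spline}
\sum_{a\in\Z}\varphi(u-a)=1,\qquad\sum_{a\in\Z}a\,\varphi(u-a)=u.
\end{equation}
Let the $\zeta_{j,a}$, with $a$ taken modulo $qb^j$, be independent and uniform on $[-1,1]+i[-1,1]$. Define complex-linear operators and curves by
\[
T_jf(s)=f(s)+\eps w_j\sum_a\zeta_{j,a}f'(aw_j)\,\varphi(s/w_j-a),\qquad\gamma_j=T_j\gamma_{j-1},\qquad\gamma=\gamma_N.
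\]
Write $\tau_j=\gamma_j'$ and $H_j(s)=\sum_a\zeta_{j,a}\varphi'(s/w_j-a)$. Let $\cF_j$ be generated by the variables of generations $1,\dots,j$.

We claim that $|\tau_j'|\le\vartheta_j|\tau_j|/w_j$, with $\vartheta_0=2$ and $\vartheta_j=C\eps$ for $j\ge1$. If this holds at $j-1$, then $\tau_{j-1}$ changes by a factor $1+O(\vartheta_{j-1}\eps)$ over a distance $2w_j$. Hence
\[
\tau_j=\tau_{j-1}\big(1+\eps H_j+O(\vartheta_{j-1}\eps^2)\big),\qquad|\tau_j'|\le(\vartheta_{j-1}+C)\,\eps|\tau_{j-1}|/w_j.
\]
Since $\vartheta_{j-1}\le2$, the induction closes with an absolute constant. As $N\eps^3=\eps$, we obtain for $j<k\le N$
\begin{equation}\label{eq:det}
\tau_k=\tau_j\Pi_{j,k}(1+O(\eps)),\qquad\Pi_{j,k}:=\prod_{i=j+2}^k(1+\eps H_i),\qquad|\gamma_k-\gamma_j|\le C\eps^2w_j|\tau_j|.
\end{equation}

\emph{Step 2: the chord-arc property.} Given $s\ne s'$, let $E$ be the shorter parameter arc between them. Let $j<N$ be the first index with $w_{j+1}<|E|$, or $j=N$ if there is none. Both the chord and the length of $\gamma_j(E)$ are of order $|\tau_j(s)||E|$. By \eqref{eq:det}, later generations change the chord by a fraction $O(\eps)$.

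Generation $j+1$ multiplies the length by $1+O(\eps)$. For $i\ge j+2$ we have $|\tau_i|=|\tau_{i-1}|(1+\eps\re H_i+O(\eps^2))$, and $H_i$ has a primitive bounded by $Cw_i$. Since $|E|\ge w_{i-1}$, integration by parts gives
\[
\Big|\int_E|\tau_{i-1}|\re H_i\Big|\le C\frac{w_i}{w_{i-1}}\int_E|\tau_{i-1}|.
\]
So each of these generations multiplies the length by $1+O(\eps^2)$, and $N\eps^2=1$. Thus $\gamma$ is simple and $C$-chord-arc.

\emph{Step 3: a one-point estimate.} For an interval $I=[aw_j,(a+1)w_j]$ of generation $j$, put
\[
\sigma_I=|\tau_j(aw_j)|,\quad\delta_I=\eps^2w_j\sigma_I,\quad V_I=\{x:\dist(x,\gamma_j(I))\le C_0\delta_I\},\quad G_I=\nu(V_I)/\delta_I.
\]
By \eqref{eq:det}, a large absolute $C_0$ ensures that $V_{I'}\subset V_I$ whenever $I'\subset I$. Also $G_I\le Cb^2$. On $I$, the map $\gamma_j$ stretches distances by a factor of order $\sigma_I$, so
\begin{equation}\label{eq:tube}
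\int_{V_I}\int_I\sigma_I\delta_I^{-2}\,\1\{|x-\gamma_j(s)|\le C\delta_I\}\,ds\,d\nu(x)\le C'G_I.
\end{equation}
For $s\in I$ and $k>j$, we claim the following.
\begin{itemize}
\item[($*$)] Given $\cF_j$ and generations $j+2,\dots,k$, the point $\gamma_k(s)$ has a density bounded by $C\delta_I^{-2}$ and supported in $B(\gamma_j(s),C\delta_I)\subset V_I$.
\end{itemize}
Indeed, $\|(T_if)'\|_\infty\le(1+C\eps)\|f'\|_\infty$ and $\|T_if-f\|_\infty\le C\eps w_i\|f'\|_\infty$. By linearity, $\gamma_k(s)$ is therefore affine in $\zeta_{j+1,a}$, with coefficient
\[
\eps w_{j+1}\tau_j(aw_{j+1})\big(\varphi(s/w_{j+1}-a)+O(\eps^2)\big).
\]
For some $a$ this has modulus at least $c\delta_I$, which proves ($*$).

Since $N\eps^2=1$, we have $|\Pi_{j,k}|\asymp\exp(\eps\sum_{i=j+2}^k\re H_i)$, and the latter has bounded expectation. Hence ($*$) and \eqref{eq:tube} give, for $j<N$,
\begin{equation}\label{eq:one}
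\E\Big[\int_I\rho(\gamma)|\gamma'|\,ds\,\Big|\,\cF_j\Big]\le CG_I.
\end{equation}

\emph{Step 4: a two-point estimate.} Let $Q=\sum G_{I'}^2$, summed over the intervals $I'\subset I$ of generation $k>j$. We show that
\begin{equation}\label{eq:two}
\E[Q\mid\cF_j]\le\frac{Cb\log b}{\sqrt{k-j}}\,G_I.
\end{equation}
For $s\in I'$ write $\tau=\tau_{k-1}(s)$ and $\delta=\eps^2w_k|\tau|\asymp\delta_{I'}$. If $x\in V_{I'}$, then $|\gamma_k(s)-x|\le C\delta$ on a subset of $I'$ of length at least $\eps^2w_k$. With $z=y-x$, it follows that
\[
Q\le C\int_{V_I}d\nu(x)\int d\nu(y)\int_Ids\int_{|v|\le w_k}dv\ \frac{|\tau|^2}{\delta^4}\,\1\big\{|\gamma_k(s)-x|\le C\delta,\ |\gamma_k(s+v)-\gamma_k(s)-z|\le C\delta\big\}.
\]
Condition on $\cF_{k-1}$, and put $u=s/w_k$ and $v'=v/w_k$. Consider the matrix with the two rows
\[
\big(\varphi(u-a)\big)_a\quad\text{and}\quad\big((\varphi(u+v'-a)-\varphi(u-a))/v'\big)_a.
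\]
It has bounded entries and at most six nonzero columns. By \eqref{eq:spline}, it maps $(1)_a$ and $(a-u)_a$ to the two coordinate vectors. By the Cauchy--Binet formula, one of its $2\times2$ minors is therefore at least $c$ in absolute value. So the pair $(\gamma_k(s),\gamma_k(s+v)-\gamma_k(s))$ has a joint density bounded by $C(b\delta)^{-2}(\eps|\tau v|)^{-2}$, supported in
\[
B(\gamma_{k-1}(s),Cb\delta)\times B(\tau v,C\eps|\tau v|).
\]
The event in the integral thus has conditional probability at most
\[
\frac{C\eps^2\delta^2}{(\delta+\eps|\tau v|)^2}\,\1\{|x-\gamma_{k-1}(s)|\le Cb\delta\}\,\1\{|z-\tau v|\le C(\delta+\eps|\tau v|)\}.
\]
Where the last indicator is one, $\delta+\eps|\tau v|\asymp\delta+\eps|z|$, and $v$ ranges over a set of length at most $C(\delta+\eps|z|)/|\tau|$. Integrating over $v$ gives
\begin{equation}\label{eq:last}
\E[Q\mid\cF_{k-1}]\le C\int_{V_I}\int_I\frac{|\tau|}{(b\delta)^2}\,\1\{|x-\gamma_{k-1}(s)|\le Cb\delta\}\,\Psi(x,\tau)\,ds\,d\nu(x),
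\end{equation}
where
\[
\Psi(x,\tau)=\int\frac{\1\{|z|\le Cb^2\delta,\ \dist(z,\R\tau)\le C(\delta+\eps|z|)\}}{\delta+\eps|z|}\,d\nu(y).
\]
The region $|z|\le\delta$ contributes at most $1$ to $\Psi$. Summing over dyadic annuli,
\begin{equation}\label{eq:log}
\int_{\delta\le|z|\le Cb^2\delta}|z|^{-1}d\nu(y)\le C\log b.
\end{equation}
In particular $\Psi\le Cb\log b$. If $k=j+1$, then $b\delta\asymp\delta_I$, and \eqref{eq:two} follows from \eqref{eq:tube}.

Now let $k\ge j+2$ and $\Pi=\Pi_{j,k-1}(s)$. By \eqref{eq:det}, we may replace $\tau$ by $\tau_j(s)\Pi$ in \eqref{eq:last}, including in $\delta$ and $\Psi$, at the cost of larger constants. Apply ($*$) to $\gamma_{k-1}(s)$, noting that $b\delta\le C\delta_I$, and then use \eqref{eq:tube}. This reduces \eqref{eq:two} to
\begin{equation}\label{eq:angle}
\E\big[\,|\Pi|\,\Psi(x,\tau_j(s)\Pi)\,\big|\,\cF_j\big]\le Cb\log b/\sqrt{k-j}.
\end{equation}
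The case $k=j+2$ is immediate, so let $l=k-j-2\ge1$. Condition also on the real parts of all the $\zeta$. This fixes $|\Pi|$, and hence $\delta$, up to constant factors. Moreover,
\[
\arg\Pi=\sum_{i=j+2}^{k-1}\eps(1-\eps\re H_i)\im H_i+O(\eps).
\]
The sum is a linear combination of independent centered uniform variables. Its variance is at least $c\eps^2l$, because \eqref{eq:spline} gives $\sum_a(a-u)\varphi'(u-a)=1$. So its density is log-concave and bounded by $Cb/\sqrt l$. By unimodality, its density modulo $\pi$ is at most $1/\pi+2Cb/\sqrt l\le C'b/\sqrt l$.

The condition on $\dist(z,\R\tau)$ confines this sum, modulo $\pi$, to an arc of length $C(\delta+\eps|z|)/|z|$. By \eqref{eq:log}, the conditional mean of $\Psi$ is at most $C+Cb\log b/\sqrt l$. Averaging over the real parts proves \eqref{eq:angle}.

\emph{Step 5: the exponential moment.} Let $\theta=1/(Lb^2\log b)$, with $L$ to be chosen. In generation $N$, put $\Phi_I^-=\theta\int_I\rho(\gamma)|\gamma'|$ and $\Phi_I^+=2\Phi_I^-$. In generation $j<N$, put
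\[
\Phi_I^-=\E\Big[\sum_{I'\text{ child of }I}\Phi_{I'}^+\,\Big|\,\cF_j\Big],\qquad\Phi_I^+=\Phi_I^-+L\theta^2G_I^2.
\]
Use \eqref{eq:one}, the sum of \eqref{eq:two} over $k$, and $G_I\le Cb^2$. For $j<N$, they give $\Phi_I^+\le C_1\theta G_I$, with $C_1$ independent of $L$. If $L\ge4C_1^2$, it follows that
\begin{equation}\label{eq:self}
\Phi_I^-\le\Phi_I^+-4(\Phi_I^+)^2.
\end{equation}
This also holds in generation $N$. There $\gamma(I)$ has length at most $2w_N(1+C\eps)^N\le1$, so $\Phi_I^+\le1/8$.

The values of $T_if$ on a set depend only on the values of $f$ within distance $2w_i$. So, given $\cF_{j-1}$, the variable $\Phi_I^+$ for $I=[aw_j,(a+1)w_j]$ depends only on $\zeta_{j,a-2},\dots,\zeta_{j,a+3}$. The intervals of generation $j$ thus form eight classes, each conditionally independent. Apply H\"older's inequality across the classes, then \eqref{eq:self} and the bound $e^{y-y^2/2}\le1+y$ for $y\ge0$. This gives
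\[
\E\Big[\exp\sum_{\text{gen. }j}\Phi_I^-\,\Big|\,\cF_{j-1}\Big]\le\prod_{\text{gen. }j}\big(1+8\E[\Phi_I^+\mid\cF_{j-1}]\big)^{1/8}\le\exp\sum_{\text{gen. }j-1}\Phi_I^-.
\]
Iterate from $j=N$ down to $j=1$. Generation $0$ has $q$ intervals, each with $\Phi_I^-\le C\theta b^2\le1/\log b$ for large $L$.
\end{proof}

\begin{theorem}\label{thm:gauss}
There are constants $c,C$, depending only on $m$, $A$ and $K$, such that for every pair of textures as above,
\[
c\,\min\Big\{1,\ \frac1{n\Delta},\ \frac{e^{c/\bar\kappa^2}}n\Big\}\ \le\ \cR_n\ \le\ C\min\Big\{1,\ \frac1{n\Delta},\ \frac{e^{C/\kappa^2}}n\Big\}.
\]
The bound $Ce^{C/\kappa^2}/n$ is attained by Algorithm~\ref{alg}. The bound $C/(n\Delta)$ is attained by a variant that uses the values of $\Delta$ and $m$.
\end{theorem}

In particular, when $\Delta=0$ and $\kappa=\bar\kappa$, segmentation is consistent if $\kappa^2\log n\ge2C$, and it is impossible if $\kappa^2\log n\le c$.

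\begin{proof}
\emph{Upper bound from the seam.} Let $k,h_1,h_2$ attain $\kappa$. Put $f^{(i)}=\pm\sgn(x_0)\sgn(x_{h_i})$, where $\sgn(x)=1-2\cdot\1\{x\le0\}$. By the arcsine formula, the sign can be chosen so that $\mu_k^{(i)}\ge2\kappa/(\pi A)$. By independence, $\E f_u^{(i)}=0$ if $g(u)\ne g(u+h_i)$. Otherwise this mean is within $Cr^{-2}$ of $\mu^{(i)}_{g(u)}$.

Let $J\ge C/\kappa^2$. Either one of the $f^{(i)}$ satisfies Lemma~\ref{lem:mark}(b), or $r|\mu_0^{(i)}-\mu_1^{(i)}|\le C/\sqrt J$ for both. In the second case, $f^{(1)}+f^{(2)}$ satisfies Lemma~\ref{lem:mark}(c) with $2\kappa/(\pi A)$ in place of $\kappa$. Only finitely many features arise, so the constants are uniform. Thus \eqref{eq:p} holds with $\ell_*=e^{C/\kappa^2}$, and Lemma~\ref{lem:grow} gives the bound $C\ell_*/n$.

\emph{Upper bound from the contrast.} Let $K'$ be a large power of two. For each $\ell$-tile, compute the sample autocovariances at lags in $\cM$ on each full $(\ell/K')$-tile within distance $\ell/2$. Flag the tile if two of these vectors differ by more than $\Delta/2$ in some coordinate. For $\ell\ge C$ there are boundedly many estimates, each with variance at most $C/\ell^2$. By \eqref{eq:cork} and Chebyshev's inequality, $p(\ell)\le\min\{1,C/(\ell\Delta)^2\}$. Lemma~\ref{lem:grow} gives $C/(n\Delta)$.

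\emph{Lower bound: reductions.} In each family below, all labelings differ from a fixed labeling $g_*$ on at most $n^2/5$ pixels. Swap the labels of $\hat g$, if needed, so that it agrees with $g_*$ on at least half of the pixels. Then $|\{\hat g\ne g\}|\le4n^2\cL(\hat g,g)$, so it suffices to count mislabeled pixels.

First, $\cR_n\ge c/n$ always. Let $\Gamma$ be a polygonal graph through points $(i,\lfloor n/2\rfloor\pm\frac12)$, which leaves $n$ labels free. Changing one of them changes the covariance matrix of $X$ by a bounded amount in Frobenius norm. The claim follows from Lemma~\ref{lem:kl} and the Kullback--Leibler version of Assouad's lemma \citep[Theorem 2.12]{tsy}.

Let $w_*=\min\{c_0n,\,c_0/\Delta,\,e^{c_0/\bar\kappa^2}\}$, with $c_0$ small. We must show that $\cR_n\ge cw_*/n$. By the previous paragraph we may assume that $w_*$ is large, so that $\Delta$ and $\bar\kappa$ are small.

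\emph{The prior.} Let $R=n/4$, and choose a multiple $q$ of $8$ with $w:=2\pi R/q\in[w_*/2,w_*]$. Let $o$ be the center of $D$, and let $\chi\ge0$ be a fixed small smooth bump supported in $(0,1)$. For $\omega$ uniform on $\{0,1\}^q$, set
\[
\gamma_0(s)=o+\Big(R+w\sum_a\omega_a\chi(s/w-a)\Big)e^{is/R}.
\]
Given $\omega$, draw $\Gamma$ from Lemma~\ref{lem:curve}, and let $\cG_1$ be its interior. We take for $b$ the largest integer with $\bar\kappa^2b^2\log b\le c_1$, where $c_1$ is small; if $\bar\kappa=0$, any large enough $b$ will do. Then $b$ is large, and $w\le b^{b^2/2}$ if $c_0$ is small compared with $c_1$.

These curves are $K_0$-regular. Condition (i) holds because a chord-arc curve has length at most $Cs$ in any disc of radius $s$. For (ii), we use the fact that both sides of a $C$-chord-arc curve are uniform domains \citep{ahlfors,ms}. This means that any two points $x,y$ on the same side are joined by a path of length at most $C'|x-y|$, along which $d$ is at least $1/C'$ times the arclength to the nearer endpoint. Here $C'$ depends only on $C$. From an inside point, take such a path to $o$. From an outside point, follow one toward a distant point until the distance from $o$ is at least $0.4n$, and then proceed radially and along the circle of radius $0.4n$ to a fixed point.

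For each $a$ there is a disc of radius $cw$ that lies in $\cG_1$ if $\omega_a=1$ and in $\cG_0$ otherwise. These discs are disjoint. A majority vote of $\hat g$ in each disc estimates $\omega$, and each wrong bit costs $cw^2$ pixels. Suppose that the mutual information satisfies $I(\omega;X)\le q/10$. Then Fano's inequality, applied bit by bit, shows that at least $q/4$ bits are wrong on average. So $\cR_n\ge cqw^2/n^2\ge cw_*/n$, as required.

\emph{The information bound.} Let $g_*$ be the indicator of $B(o,R)$. For any labeling $g$, define
\[
\bar\Sigma_g(t,u)=\tfrac12\big(\Sigma^{g(t)}(t-u)+\Sigma^{g(u)}(t-u)\big).
\]
The law $P_g$ of $X$ has covariance $\Sigma_g(t,u)=\bar\Sigma_g(t,u)\1\{g(t)=g(u)\}$. We compare it with the seamless law $P_*=N(0,\bar\Sigma_{g_*})$.

By Lemma~\ref{lem:decay}, the entries of $\bar\Sigma_{g_*}-\Sigma^0(0)I$ are at most $C(\Delta+\bar\kappa)e^{-c|t-u|}$ in absolute value. So $\bar\Sigma_{g_*}$ is positive definite, and a Neumann series shows that its inverse satisfies $|\Omega(t,u)|\le Ce^{-c|t-u|}$. Let $E_g=\Sigma_g-\bar\Sigma_{g_*}$, and let $\cA=\{x:||x-o|-R|\le w\}$, outside of which $g=g_*$. The same lemma gives
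\[
\sum_u|E_g(t,u)|\le Ce_g(t),\qquad e_g(t):=\bar\kappa e^{-c\dist(t,\Gamma)}+\Delta e^{-c\dist(t,\cA)}.
\]
In particular $\|\Omega\|\|E_g\|\le1/2$. A Gaussian integral gives
\[
\log\int\frac{dP_g\,dP_{g'}}{dP_*}=-\frac12\log\det(I-\Omega E_g\Omega E_{g'})=\sum_{l\ge1}\frac{\tr(E_g\Omega E_{g'}M_l)}{2l},
\]
where $M_l=(\Omega E_g\Omega E_{g'})^{l-1}\Omega$ has entries bounded by $C4^{-l}$. This expression is therefore at most
\[
C\sum_{t,u}e_g(t)e^{-c|t-u|}e_{g'}(u)\le C\bar\kappa^2\int_\Gamma\int_{\Gamma'}e^{-c|x-y|}|dy|\,|dx|+C\bar\kappa\Delta n+C\Delta^2nw.
\]
Here we used $e^{-c\dist(t,\Gamma)}\le C\int_\Gamma e^{-c|t-x|}|dx|$, and the fact that both curves have length at most $Cn$. Since $n\asymp qw$ and $\Delta w\le c_0$, the last two terms are at most $Cc_0q$.

Given $\omega$, let $\Gamma,\Gamma'$ be independent draws. As $\Gamma'$ is chord-arc, a small constant multiple of $x\mapsto\int_{\Gamma'}e^{-c|x-y|}|dy|$ is a valid $\rho$ in Lemma~\ref{lem:curve}. Let $P_\omega$ be the law of $X$ given $\omega$. For small $c_1$, that lemma yields
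\[
I(\omega;X)\le\max_\omega\mathrm{KL}(P_\omega\|P_*)\le\max_\omega\log\int\frac{(dP_\omega)^2}{dP_*}\le\frac q{\log b}+Cc_0q\le\frac q{10}.\qedhere
\]
\end{proof}

\section{Non-stationary Textures}\label{sec:nonstat}

We now let the covariance drift within each region. Let $Y^0,Y^1$ be independent centered Gaussian fields on $\cT$, with covariance matrices $\Sigma^k(t,u)$.

\subsection{Method}

We run Algorithm~\ref{alg} with $\alpha$ equal to the H\"older exponent below. Each test compares only nearby cells, so no other change is needed.

\subsection{Theory}

\begin{asp}\label{asp:holder}
For $k=0,1$, the eigenvalues of $\Sigma^k$ lie in $[1/A,A]$, and
\[
|\Sigma^k(t,u)|\le Ae^{-|t-u|/A},\qquad|\Sigma^k(t+v,u+v)-\Sigma^k(t,u)|\le A(|v|/n)^\alpha.
\]
\end{asp}

\begin{asp}\label{asp:dep}
For each pixel $t$ with $d(t)\le1$, there are $k$ and linearly independent $h_1,h_2\in\cM$ such that $t+h_i\in\cT$ and $|\Sigma^k(t,t+h_i)|\ge\kappa$ for $i=1,2$.
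\end{asp}

Assumption~\ref{asp:dep} takes the place of the jump condition of \citet{zheng}. It allows $\Sigma^0=\Sigma^1$.

\begin{theorem}\label{thm:nonstat}
Under Assumptions~\ref{asp:reg}, \ref{asp:holder} and \ref{asp:dep}, Algorithm~\ref{alg} satisfies $\E\cL(\hat g,g)\le Ce^{C/\kappa^2}/n$. With probability at least $1-C/n$ and up to a swap of the labels, it is correct at all pixels with $d(t)\ge e^{C/\kappa^2}+(\log n)^C$. Here $C$ depends only on $m,A,K,\alpha$.
\end{theorem}

\begin{proof}
Assumption~\ref{asp:mix} follows from Lemma~\ref{lem:kl}. By the same lemma, the total variation distance in (S) is at most $Cr^2(r^3/n)^\alpha$. This is at most $Cr^{-5}$, because $r\le n^{\alpha/10}$. So (S) holds for $r\ge C$.

The seam argument in the proof of Theorem~\ref{thm:gauss} uses only these two facts, the bounds on the variances, and two covariances of size $\kappa$ at the pixel under test. Hence \eqref{eq:p} holds with $\ell_*=e^{C/\kappa^2}$. Lemma~\ref{lem:grow} concludes as in Theorem~\ref{thm:main}.
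\end{proof}

\section{Discussion}\label{sec:disc}

Independence between the regions is essential. If an arbitrary coupling is allowed, two textures with the same law could be a single field, and there would be nothing to find. The second dimension is also essential. On a line, moving the splice between two copies of a Gaussian Markov process changes the covariance matrix by a bounded amount in Frobenius norm, so by Lemma~\ref{lem:kl} the splice cannot be located consistently.

Some questions remain open. The constants in the two exponents of Theorem~\ref{thm:gauss} do not match, and its bounds separate for nearly striped textures, where $\kappa\ll\bar\kappa$. We have treated two regions, with $K$ known. Finally, Algorithm~\ref{alg} is designed for the proofs. Its constants are very large, and we make no claim about its performance at ordinary image sizes.

\appendix
\section{Miscellanea}
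\subsection{Auxiliary results}

\begin{lem}\label{lem:kl}
If $\Sigma,\Sigma'$ have eigenvalues in $[1/A,A]$, then $\mathrm{KL}(N(0,\Sigma)\|N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|_F^2$, and the total variation distance is at most $C\|\Sigma-\Sigma'\|_F$. In particular, a Gaussian field with such a spectrum and exponentially decaying covariances satisfies Assumption~\ref{asp:mix}.
\end{lem}

\begin{proof}
The divergence equals $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i\in[A^{-2},A^2]$ are the eigenvalues of $(\Sigma')^{-1/2}\Sigma(\Sigma')^{-1/2}$. This is at most $C\sum_i(\lambda_i-1)^2\le C\|\Sigma-\Sigma'\|_F^2$. Pinsker's inequality gives the second claim. For the third, compare the covariance of $(Y_U,Y_V)$ with its block-diagonal part.
\end{proof}

\begin{lem}\label{lem:decay}
In the model of Section~\ref{sec:gauss}, $|\Sigma^0(h)-\Sigma^1(h)|\le C\Delta e^{-c|h|}$ for all $h$, and $|\Sigma^k(h)|\le C\bar\kappa e^{-c|h|}$ for $h\ne0$.
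\end{lem}

\begin{proof}
Since $p_1-p_0$ has frequencies in $\cM$, Parseval's identity gives
\[
A^{-2}\|p_1-p_0\|_2^2\le\int(p_1-p_0)\Big(\frac1{p_0}-\frac1{p_1}\Big)\le C\Delta\|p_1-p_0\|_2.
\]
So the coefficients of $p_1-p_0$ are at most $C\Delta$. On a complex strip whose width depends only on $m$ and $A$, both polynomials have modulus at least $1/(2A)$. There $1/p_0-1/p_1$ is analytic and bounded by $C\Delta$. Shifting the contour proves the first bound. For the second, apply the first to $p_k$ and the constant polynomial $1/\Sigma^k(0)$.
\end{proof}

\end{document}
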